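# WHICH LIMITING ERROR DISTRIBUTIONS CAN A ONE-DIMENSIONAL RANDOMLY-SHIFTED LATTICE RULE HAVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of a randomly-shifted lattice rule is known to have non-normal limiting distributions for several types of integrands. We ask for the list of all possible limits in one dimension. For a nondecreasing integrand, which is what inversion produces, we show that a nondegenerate limit along a set of sample sizes of density one belongs to one of three families: the uniform law, laws built from the Hurwitz zeta function, and Cantor laws attached to a prime. These families correspond to the three kinds of absolute values on the rationals. We give necessary and sufficient conditions on the integrand for each limit, without smoothness or moment assumptions. We also do this for convergence along all integers and along almost all primes. The normal law never occurs. Without monotonicity, every distribution is the limit, along all integers, for some continuous periodic integrand.

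## 1 INTRODUCTION

For sums of independent and identically distributed random variables, classical theory lists all the limiting distributions, namely the stable laws, and says exactly when each one arises (Feller 1971). Gnedenko (1943) gave the corresponding answer for maxima. Suppose instead that the $n$ variables are generated by inversion from $n$ equally spaced points with a common random shift. This is the one-dimensional randomly-shifted lattice rule, the simplest randomized quasi-Monte Carlo (RQMC) method. In this paper we determine which laws take the place of the stable laws, and find their domains of attraction.

The shape of the error distribution matters because RQMC confidence intervals are usually computed from few replicates (L'Ecuyer et al. 2023). Central limit theorems (CLTs) are available for Latin hypercube sampling (Owen 1992) and for certain scrambled nets (Loh 2003). For one-dimensional lattice rules, L'Ecuyer and Tuffin (2009) obtained a uniform limit for smooth non-periodic integrands, and limits given by higher Bernoulli polynomials for smooth periodic ones. They also discussed jumps and unbounded integrands, and L'Ecuyer, Munger, and Tuffin (2010) continued this study. For a power singularity at an endpoint, the Euler–Maclaurin formula of Navot (1961) has a Hurwitz zeta function as its leading term. All these results start from a given form of integrand and derive the error. To our knowledge, the converse problem has not been studied.

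Related work concerns functions that are reproduced exactly, up to affine maps, by their own Riemann sums. These are the replicative functions of Knuth (1997, Section 1.2.4) and Yoder (1978). Milnor (1983) determined the continuous solutions on $(0,1)$ of the Kubert identities, in which the multiplier is a fixed power of $n$. Here, neither continuity nor the form of the scaling constants is assumed, and only convergence in distribution is required.

Our main result, Proposition 1, concerns nondecreasing integrands and convergence along a set of integers of density one. The limit is uniform when the integrand is bounded and continuous, or unbounded with a slowly varying range. It is a Hurwitz zeta law when the tails are regularly varying and balanced. The only other possibility is that the integrand is the quantile function of one of a family of Cantor laws. Propositions 2 and 3 give the corresponding results along almost all primes and along all integers. In particular, the limit is uniform for the normal, exponential, and lognormal distributions. Proposition 4 shows that continuous integrands that are not monotone can produce any limit, so a CLT can hold in one dimension.

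Section 2 gives the notation and restates the problem in terms of measures. Section 3 develops the main tool, which is averaging over $n$. Section 4 contains the classification and several examples. Section 5 treats continuous integrands, and Section 6 gives two consequences for additive integrands in $s$ dimensions. Section 7 concludes.

## 2 RANDOMLY-SHIFTED LATTICE RULES AND MONOTONE INTEGRANDS

Let $U$ be uniform over $(0,1)$. For $f:(0,1)\to\mathbb R$, put
$$S_n(u)=\sum_{i=0}^{n-1}f\Big(\frac{i+u}{n}\Big),\qquad 0<u<1 .$$
The randomly-shifted lattice rule (Cranley and Patterson 1976) estimates $\mu=\int_0^1f(u)\,du$ by $S_n(U)/n$. Its error is $g_n(U)=S_n(U)/n-\mu$.

We say that *the error has limit $W$ along* an infinite set $E$ of integers if $W$ is a nondegenerate random variable and
$$\frac{S_n(U)-b_n}{a_n}\Rightarrow W\qquad(n\to\infty,\ n\in E)\tag{1}$$
for some $a_n>0$ and $b_n\in\mathbb R$. This makes sense even if $\mu$ does not exist. By the convergence of types theorem, the law of $W$ is unique up to an increasing affine map.

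We write $\mathcal N$ for either the positive integers or the primes. A limit holds *for almost all* $n\in\mathcal N$ if it holds along a set $E\subseteq\mathcal N$ with $|E\cap[1,N]|/|\mathcal N\cap[1,N]|\to1$. We write $e(x)=\exp(2\pi\mathrm ix)$, $\{x\}$ for the fractional part, $\|x\|$ for the distance to the nearest integer, and $\ell$ for Lebesgue measure on $(0,1)$.

Until the end of Section 4, $f$ is nondecreasing, right-continuous, and not constant. Every nondegenerate distribution is that of $f(U)$ for such an $f$. Let $\omega$ be the Stieltjes measure $df$, moved to $(-1/2,1/2]\setminus\{0\}$ by subtracting 1 from the points larger than $1/2$. For $t>0$, define
$$V_+(t)=\omega((-\infty,-1/t]),\qquad V_-(t)=\omega((1/t,\infty)),\qquad V=V_++V_- .$$
Thus, for $t>2$,
$$V(t)=f(1-1/t)-f(1/t),\qquad V_+(t)=f(1-1/t)-f(1/2).$$
The function $V$ is *regularly varying with index* $\gamma$ if $V(rt)/V(t)\to r^\gamma$ as $t\to\infty$ for each $r>0$. It is *slowly varying* if this holds with $\gamma=0$, which is always true when $f$ is bounded.

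Let $\mathcal H$ be the set of continuous complex functions of period 1 that vanish near the integers. For locally finite measures on $(0,1)$, we write $\nu_n\to\nu$ for vague convergence, which means that $\nu_n(h)\to\nu(h)$ for all $h\in\mathcal H$.

Let $\rho$ be a measure on $\mathbb R\setminus\{0\}$ that is finite outside each neighborhood of 0. For $t>0$, define a measure $T_t\rho$ on $(0,1)$ by
$$T_t\rho(h)=\int h(tx)\,\rho(dx),\qquad h\in\mathcal H .$$
This is the image of $\rho$ under $x\mapsto\{tx\}$, with any mass at 0 discarded. For a positive integer $k$, the same formula defines $T_k$ on locally finite measures on $(0,1)$. This operator is vaguely continuous, and it satisfies $T_kT_t=T_{kt}$ and $T_k\ell=\ell$. The definition of $S_n$ gives $dS_n=T_n\omega$.

**Lemma 1** *Let $\varphi$ be nondecreasing on $(0,1)$ and let $a_n>0$. There are constants $b_n$ such that $(S_n(U)-b_n)/a_n\Rightarrow\varphi(U)$ along $E$ if and only if $T_n\omega/a_n\to d\varphi$ along $E$.*

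*Proof.* Since $S_n$ is nondecreasing, it is a quantile function of $S_n(U)$. Convergence in distribution is therefore equivalent to $(S_n-b_n)/a_n\to\varphi$ at the continuity points of $\varphi$. This implies vague convergence of the Stieltjes measures. For the converse, take $b_n=S_n(u_0)-a_n\varphi(u_0)$, where $u_0$ is a continuity point. $\square$

Suppose that the error has a limit along $E$. Let $\varphi$ be its quantile function and put $\nu=d\varphi\ne0$. Fix $h_0\in\mathcal H$ with $h_0\ge0$ and $\nu(h_0)=1$. By Lemma 1, we may then assume that
$$a_n=T_n\omega(h_0),\qquad T_n\omega(h)=a_n[\nu(h)+o(1)]\quad(h\in\mathcal H,\ n\in E).\tag{2}$$

**Lemma 2** *If $T_t\rho=T_t\rho'$ for all $t>0$, then $\rho=\rho'$.*

*Proof.* For $h\in\mathcal H$ and integers $k$ and $q\ge1$, the function $y\mapsto h(qy)e(ky)$ belongs to $\mathcal H$. Its integral against $T_{t/q}\rho$ is $\int h(tx)e(ktx/q)\rho(dx)$. The finite measures $h(tx)\rho(dx)$ and $h(tx)\rho'(dx)$ thus have the same Fourier transform on the dense set $t\mathbb Q$, so they are equal. Since $h$ and $t$ are arbitrary, $\rho=\rho'$. $\square$

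## 3 AVERAGING OVER THE NUMBER OF POINTS

Fix $0<\alpha<\beta$, and let $\mathrm{Av}_N$ denote the average over $n\in\mathcal N\cap(\alpha N,\beta N]$. We use two standard facts, valid as the real parameter $N$ tends to infinity.

**(A)** The ratios $n/N$ become uniformly distributed over $(\alpha,\beta]$.

**(B)** For each $\varepsilon>0$ there is an integer $Q$ such that, for all large $N$ and all real $x$, we have $|\mathrm{Av}_N\,e(nx)|\le\varepsilon$ unless $\|qx\|\le Q/N$ for some integer $1\le q\le Q$.

For the integers, (B) follows by summing a geometric series. For the primes, (A) follows from the prime number theorem. Fact (B) follows from Vinogradov's bound on the minor arcs and the Siegel–Walfisz approximation on the major arcs (Davenport 2000, Chapters 25 and 26).

For a continuous function $h$ of period 1, put
$$\bar h(y)=\frac1{\beta-\alpha}\int_\alpha^\beta h(ty)\,dt .$$
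This function is continuous and tends to $\ell(h)$ as $|y|\to\infty$.

**Lemma 3** *For each such $h$ and each $\varepsilon>0$, there is a $\delta>0$ such that, for all large $N$,*
$$|\mathrm{Av}_N\,h(nx)-\bar h(Nx)|\le\varepsilon\qquad\text{for } |x|\le\delta .$$
*This remains true if the average is restricted to a subset of $\mathcal N$ of relative density one.*

*Proof.* By uniform approximation, it suffices to take $h(y)=e(ky)$ with $k\neq0$. Let $Q$ be given by (B) for $\varepsilon/2$. Choose $M\ge Q$ so that $|\bar h(y)|\le\varepsilon/2$ for $|y|>M$. If $M/N<|x|\le1/(2Q|k|)$, then $\|qkx\|=q|kx|>Q/N$ for all $q\le Q$, so both terms have modulus at most $\varepsilon/2$. For $|x|\le M/N$, use (A) and equicontinuity. The restriction removes a vanishing fraction of the terms. $\square$

The next lemma adapts Wiener's classical argument on the Fourier coefficients of measures without atoms.

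**Lemma 4** *Suppose that $V$ is slowly varying and that $f$ is unbounded or continuous. Then $T_n\omega/V(n)\to\ell$ for almost all $n\in\mathcal N$.*

*Proof.* Take $\alpha=1$ and $\beta=2$. Let $P_N$ be the probability measure obtained by restricting $\omega/V(N)$ to the complement of $(-1/N,1/N]$. Each $h\in\mathcal H$ vanishes near 0, so slow variation gives
$$\frac{T_n\omega(h)}{V(n)}=\int h(nx)\,P_N(dx)+o(1),\tag{3}$$
uniformly for $N\le n\le2N$.

Let $\eta_N$ be the supremum of $P_N(I)$ over intervals $I$ of length $1/N$. We claim that $\eta_N\to0$. If $f$ is bounded and continuous, this is uniform continuity. Suppose that $f$ is unbounded. The part of $I$ where $|x|\ge1/N$ lies in $\{1/t\le|x|\le2/t\}$ for some $t\le N$. Hence
$$\eta_N\le\sup_{t\le N}\frac{V(2t)-V(t/3)}{V(N)} ,$$
which tends to 0 because $V$ is nondecreasing, slowly varying, and unbounded.

Fix an integer $k\ne0$, and take $\varepsilon$ and $Q$ as in (B). For each $x'$, consider the points $x\in[-1/2,1/2]$ with $\|qk(x-x')\|\le Q/N$ for some $q\le Q$. They can be covered by $C$ intervals of length $1/N$, where $C$ depends only on $k$ and $Q$. Therefore
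$$\mathrm{Av}_N\Big|\int e(knx)P_N(dx)\Big|^2=\iint\mathrm{Av}_N\,e(kn(x-x'))\,P_N(dx)P_N(dx')\le\varepsilon+C\eta_N .$$
By (3) and trigonometric approximation, $\mathrm{Av}_N|T_n\omega(h)/V(n)-\ell(h)|\to0$ for every $h\in\mathcal H$.

Take a sequence $h_i\in\mathcal H$ that determines vague convergence, and put
$$\Delta_n=\sum_i2^{-i}\min\big(1,|T_n\omega(h_i)/V(n)-\ell(h_i)|\big).$$
Then $\mathrm{Av}_N\Delta_n\to0$. Markov's inequality on the blocks $(2^j,2^{j+1}]$ gives a set of relative density one along which $\Delta_n\to0$. $\square$

We now show that, for unbounded $f$, the existence of a limit forces regular variation.

**Lemma 5** *Suppose that $f$ is unbounded and that the error has a limit for almost all $n\in\mathcal N$. Then $V$ is regularly varying with some index $\gamma\ge0$. If $\gamma>0$, then $V_+(t)/V(t)$ converges as $t\to\infty$.*

*Proof.* We use (2), and restrict all averages to $E$. Choose $d\in(0,1/2)$ so that $h_0$ vanishes on $[-d,d]$. Then $a_n=O(V(n/d))$.

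*Step 1: $V(2t)=O(V(t))$.* Take $\alpha=1$, $\beta=2$, and $h\in\mathcal H$ with $0\le h\le1$ and $h(y)=1$ for $\|y\|\ge d/4$. On $\{|y|\ge d/4\}$, the function $\bar h$ is positive, continuous, and has a positive limit at infinity. By Lemma 3, there are $c,\delta>0$ such that $\mathrm{Av}_Nh(nx)\ge c$ for $d/(4N)\le|x|\le\delta$ and $N$ large. It follows that
$$c\,[V(4N/d)-\omega(|x|>\delta)]\le\mathrm{Av}_N\,T_n\omega(h)=O(\mathrm{Av}_N\,a_n)=O(V(2N/d)).$$
Since $V\to\infty$, this proves the claim.

*Step 2: rescaling.* Let $\omega_N$ be the image of $\omega/V(N)$ under $x\mapsto Nx$. By Step 1, every sequence $N\to\infty$ has a subsequence along which $\omega_N$ converges vaguely on $[-\infty,\infty]\setminus\{0\}$. The limit consists of a measure $\rho$ on $\mathbb R\setminus\{0\}$ and a total mass $m$ at $\pm\infty$. It is not zero, because each $\omega_N$ gives mass at least 1 to the compact set $\{|y|\ge1\}$. Put $\Theta_t=T_t\rho+m\ell$.

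Take any $0<\alpha<\beta$ and $h\in\mathcal H$. Both $\mathrm{Av}_Nh(nx)$ and $\bar h(Nx)$ vanish for $|x|\le c'/N$, for some $c'>0$. Lemma 3, Step 1, and $V(N)\to\infty$ therefore give, along the subsequence,
$$\frac{\mathrm{Av}_N\,T_n\omega(h)}{V(N)}=\omega_N(\bar h)+o(1)\longrightarrow\frac1{\beta-\alpha}\int_\alpha^\beta\Theta_t(h)\,dt .$$
By (2) and Step 1, we also have $T_n\omega(h)-\nu(h)T_n\omega(h_0)=o(V(N))$, uniformly over the terms of this average. The function $t\mapsto\Theta_t(h)-\nu(h)\Theta_t(h_0)$ thus has integral zero over every interval. It is continuous by dominated convergence, so
$$T_t\rho+m\ell=a(t)\,\nu\qquad\text{for all }t>0,\tag{4}$$
where $a(t)=\Theta_t(h_0)$ is continuous and not identically zero.

*Step 3: $a(t)$ is a power.* Applying $T_k$ to (4) gives $a(kt)=\chi(k)a(t)$, where $\chi(k)=T_k\nu(h_0)$. Choose $t_0$ with $a(t_0)>0$. Taking $t=t_0/k$ shows that $\chi(k)>0$. Hence $a(rt)a(t_0)=a(rt_0)a(t)$ for rational $r>0$, and by continuity for all $r>0$. The function $r\mapsto a(rt_0)/a(t_0)$ is then continuous and multiplicative, so $a(t)=\kappa t^\gamma$ with $\kappa>0$. The exponent does not depend on the subsequence, since $2^\gamma=\chi(2)$.

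*Step 4: identification of $\rho$.* As $t\to0$ we have $T_t\rho\to0$, so (4) gives $\kappa t^\gamma\nu\to m\ell$. This rules out $\gamma<0$.

If $\gamma=0$, then $\kappa\nu=m\ell$, so $T_t\rho=0$ for all $t$ and $\rho=0$. Along the subsequence, $V(tN)/V(N)\to m$ for every $t>0$, and $t=1$ shows that $m=1$. Since the original sequence was arbitrary, $V$ is slowly varying.

If $\gamma>0$, then $m=0$ and $T_t\rho=\kappa t^\gamma\nu$. By Lemma 2, the image of $\rho$ under $y\mapsto ry$ is $r^\gamma\rho$. Thus, for $y>0$,
$$\rho((-\infty,-y))=c_+y^{-\gamma},\qquad\rho((y,\infty))=c_-y^{-\gamma}.\tag{5}$$
It follows that $V_\pm(tN)/V(N)\to c_\pm t^\gamma$ along the subsequence, with $c_++c_-=1$. Lemma 2 also shows that the measures $\rho$ obtained from two subsequences are proportional, hence equal. The convergence therefore holds as $N\to\infty$. $\square$

## 4 LIMITING DISTRIBUTIONS FOR MONOTONE INTEGRANDS

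We first describe the two non-uniform families. Let $\zeta(\gamma,u)$ be the Hurwitz zeta function. It equals $\sum_{i\ge0}(i+u)^{-\gamma}$ for $\gamma>1$ and is defined by analytic continuation for $0<\gamma<1$. At $\gamma=1$ we use the convention $\zeta(1,u)=-\Gamma'(u)/\Gamma(u)$. In all cases, its derivative in $u$ is $-\gamma\zeta(\gamma+1,u)$.

For a prime $p$ and $0<\theta<1/p$, let
$$K_{p,\theta}(u)=\sum_{j\ge1}\theta^{j-1}d_j(u),$$
where $d_j(u)=p\{p^{j-1}u\}-\{p^ju\}$ is the $j$th digit of $u$ in base $p$. The random variable $K_{p,\theta}(U)$ has a singular distribution on a Cantor set. With $\tau=p\theta$, we have $K_{p,\theta}(u)=pu-(1-\tau)\sum_{j\ge1}\theta^{j-1}\{p^ju\}$. Therefore
$$dK_{p,\theta}=p(1-\tau)\sum_{j\ge1}\tau^{j-1}\pi_j ,$$
where $\pi_j$ gives mass $p^{-j}$ to each multiple of $p^{-j}$ in $(0,1)$. Now $T_k\pi_j=\pi_j$ if $p\nmid k$, and $T_p\pi_j=\pi_{j-1}$, with $\pi_0=0$. If $v_p(k)$ denotes the exponent of $p$ in $k$, we obtain
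$$T_k\,dK_{p,\theta}=\tau^{v_p(k)}\,dK_{p,\theta}.\tag{6}$$

**Proposition 1** *Let $f$ be nondecreasing, right-continuous, and not constant. The error has a limit for almost all integers $n$ if and only if one of the following holds.*

*(i) $V$ is slowly varying, and $f$ is unbounded or continuous. Then (1) holds with $a_n=V(n)$ and $W=U$.*

*(ii) $V$ is regularly varying with index $\gamma>0$, and $V_+(t)/V(t)\to c\in[0,1]$. Then (1) holds with $a_n=V(n)$ and*
$$W=c\,\zeta(\gamma,1-U)-(1-c)\,\zeta(\gamma,U).$$

*(iii) $f=a+bK_{p,\theta}$, where $b>0$, $p$ is prime, and $0<\theta<1/p$. Then (1) holds with $a_n=b(p\theta)^{v_p(n)}$ and $W=K_{p,\theta}(U)$.*

*In cases (ii) and (iii), the limit holds along all integers.*

*Proof.* For sufficiency we use Lemma 1. Case (i) is then Lemma 4, and case (iii) follows from (6). In case (ii), let $\rho$ be given by (5) with $c_+=c$ and $c_-=1-c$. The measures $\omega_n$ defined in the proof of Lemma 5 converge weakly to $\rho$ on each set $\{|y|>r\}$ with $r>0$. Hence
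$$T_n\omega(h)/V(n)=\omega_n(h)\to T_1\rho(h)$$
along all integers. The density of $T_1\rho$ is $\gamma c\,\zeta(\gamma+1,1-u)+\gamma(1-c)\zeta(\gamma+1,u)$, which gives the stated $W$.

For necessity, Lemma 5 covers unbounded $f$. Suppose that $f$ is bounded and that (2) holds, so $a_n$ is bounded. Write $\omega=\omega_c+\omega_d$, where $\omega_c$ has no atoms and has mass $m$, and $\omega_d$ is purely atomic. By Lemma 4, we may shrink $E$, keeping density one, so that $T_n\omega_c\to m\ell$ along $E$.

Given finitely many atoms and $\varepsilon>0$, the integers $n$ with $\|nx\|<\varepsilon$ at all these atoms form a Bohr set, which has positive density. Every translate of this set meets $E$ infinitely often. For each integer $k\ge0$, we can thus find $n_j\to\infty$ in $E$ with $n_jx\to kx$ modulo 1 at every atom $x$. By dominated convergence,
$$T_{n_j}\omega\to T_k\omega_d+m\ell,\tag{7}$$
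where $T_0\omega_d=0$. By (2), each of these limits is a multiple of $\nu$.

If $m>0$, then $k=0$ shows that $\nu$ is a multiple of $\ell$, and $k=1$ gives $\omega_d=0$. This is case (i).

If $m=0$, then $k=1$ shows that $\nu$ is a multiple of $\omega$. As measures on $(0,1)$, we then have
$$T_k\omega=\chi(k)\,\omega\qquad(k\ge1)\tag{8}$$
for a completely multiplicative function $\chi\ge0$. No $\chi(k)$ is zero, since otherwise $T_n\omega$ would vanish for the infinitely many multiples of $k$ in $E$. On the other hand, (7) with $k=0$ gives $\inf_k\chi(k)=0$. Define
$$\psi(k)=\int(1-e(-kx))\,\omega(dx),\qquad k\in\mathbb Z.\tag{9}$$
The function $1-e(-y)$ vanishes at the integers, so (8) gives $\psi(k)=\chi(k)\psi(1)$ for $k\ge1$. Taking real parts,
$$\chi(k)=\frac{\int\sin^2(\pi kx)\,\omega(dx)}{\int\sin^2(\pi x)\,\omega(dx)} .$$
Use this formula to extend $\chi$ to $\mathbb Z$. Since $|\sin(y+y')|\le|\sin y|+|\sin y'|$, Minkowski's inequality shows that $\chi^{1/2}$ satisfies the triangle inequality. So $\chi^{1/2}$ is an absolute value on $\mathbb Z$, and it is bounded and nontrivial.

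By the theorem of Ostrowski (1916), a nontrivial absolute value on $\mathbb Q$ is a positive power of the usual one or of a $p$-adic one. Hence $\chi(k)=\tau^{v_p(k)}$ for a prime $p$ and some $\tau\in(0,1)$.

It remains to show that (8) has only one nonzero finite solution, up to a positive factor. For any solution, the Cesàro means of $\psi(1),\psi(2),\dots$ tend to its total mass $M>0$. So $\psi(1)$ is real and positive, and $\psi(k)=\chi(k)\psi(1)$ for all $k\in\mathbb Z$. But $\psi$ is the Fourier transform of $M\delta_0-\omega$ on the circle, so it determines $\omega$. By (6), $\omega$ is a multiple of $dK_{p,\tau/p}$. This is case (iii). $\square$

In the three cases, $a_{kn}/a_n$ tends to $1$, $k^\gamma$, and $(p\theta)^{v_p(k)}$, respectively. These are powers of the trivial, the usual, and the $p$-adic absolute value of $k$.

In case (i), where we put $\gamma=0$, and in case (ii) with $\gamma<1/2$, the first two moments also converge. Indeed, with $r=\min(u,1-u)$, Potter's bound (Bingham, Goldie, and Teugels 1987, Theorem 1.5.6) gives
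$$|S_n(u)-S_n(1/2)|\le V(2n/r)\le C_\varepsilon V(n)\,r^{-\gamma-\varepsilon}$$
for large $n$, and dominated convergence applies. In case (i), along any set on which $T_n\omega/V(n)\to\ell$, we thus have
$$\frac{n\,g_n(U)}{V(n)}\Rightarrow U-\frac12,\qquad\mathrm{Var}[g_n(U)]\sim\frac{V(n)^2}{12n^2}.\tag{10}$$

In practice, $n$ is often chosen prime. This changes the classification only for bounded integrands with jumps.

**Proposition 2** *Let $f$ be nondecreasing, right-continuous, and not constant.*

*(a) If $f$ is unbounded, the error has a limit for almost all primes if and only if $f$ is in case (i) or (ii) of Proposition 1. The limit is the one given there.*

*(b) If $f$ is bounded, the error has a limit for almost all primes if and only if all jumps of $f$ are at rational points and the size $w_q\ge0$ of the jump at a reduced fraction $k/q$ depends only on $q$. Then (1) holds with $a_n=1$ and*
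$$W=mU+\sum_{q\ge2}w_q\,\big|\{k:\gcd(k,q)=1,\ 0<k/q\le U\}\big| ,$$
*where $m$ is the total increase of the continuous part of $f$.*

*Proof.* Part (a) follows from Lemmas 4 and 5 and the last sentence of Proposition 1.

For (b), write $\omega=\omega_c+\omega_d$ as before. By Lemma 4, $T_n\omega_c\to m\ell$ for almost all primes. If the jumps have the stated form, then $T_n$ preserves the part of $\omega_d$ whose denominators are not divisible by the prime $n$. The mass of the remaining part tends to 0. So $T_n\omega\to\omega_d+m\ell$ for almost all primes, and Lemma 1 applies.

Conversely, assume (2), with $a_n\le C$ and $T_n\omega_c\to m\ell$ along $E$. Suppose that $x$ is an irrational atom. By (B) and Weyl's criterion, every $y\in(0,1)$ is a limit point of $\{nx\}$, $n\in E$. Then $\nu(\{y\})\ge\omega(\{x\})/C$ for every $y$, which is impossible. So all atoms are rational.

Fix $q\ge2$ and $k$ coprime to $q$. By the prime number theorem for arithmetic progressions, $E$ contains a sequence $n_j\to\infty$ with $n_j\equiv k\pmod q$. By a diagonal argument, we may assume that $n_j$ is eventually constant modulo each integer. Then $\{n_jx\}$ is eventually equal to some $\sigma(x)$ for each rational $x\in(0,1)$, and $\sigma$ permutes the fractions of each denominator.

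Hence $T_{n_j}\omega\to\omega_d\circ\sigma^{-1}+m\ell$. This limit is a multiple of $\nu$ and has the same mass as $\omega$, so it is the same for all such sequences. A sequence with $n_j\equiv1\pmod{j!}$ gives $\omega_d+m\ell$. Therefore $\sigma$ preserves $\omega_d$, and the jumps at $1/q$ and $\{k/q\}$ are equal. $\square$

The limits in Propositions 1 and 2 are bounded or have a power tail, so none of them is normal.

To complete the classification along all integers, we must decide when the exceptional values of $n$ can be removed in case (i). In that case $f$ is integrable, and we write $\hat f(n)=\int_0^1f(u)e(-nu)\,du$.

**Proposition 3** *Let $f$ be in case (i) of Proposition 1.*

*(a) The error has a limit along all integers if and only if $\hat f(n)\ne0$ for large $n$ and $k\hat f(kn)/\hat f(n)\to1$ for every $k\ge2$.*

*(b) If $f$ is bounded, this holds if and only if $\int e(nu)\,df(u)\to0$, that is, $df$ is a Rajchman measure.*

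*(c) If $f$ is unbounded, it holds whenever $f$ is bounded or concave near 0, and bounded or convex near 1.*

*Under the conditions in (b) and (c), one can take $a_n=V(n)$.*

*Proof.* (a) The integral (9) converges absolutely, and integration by parts gives $\psi(n)=-2\pi\mathrm in\hat f(n)$. So the condition says that $\psi(kn)/\psi(n)\to1$.

If there is a limit, it is uniform, and we may assume that $T_n\omega/a_n\to\ell$. Applying $T_k$ gives $a_{kn}/a_n\to1$. For large $n$ and all $j\ge0$,
$$T_n\omega\big(2^{-j-2}<\|y\|\le2^{-j-1}\big)\le T_{2^jn}\omega([1/4,3/4])\le a_{2^jn}\le(3/2)^ja_n .$$
Since $|1-e(-y)|\le2\pi\|y\|$, small neighborhoods of the endpoints contribute uniformly little to
$$\frac{\psi(n)}{a_n}=\frac1{a_n}\int(1-e(-y))\,T_n\omega(dy).$$
Thus $\psi(n)/a_n\to1$, and the condition follows.

Conversely, assume the condition. The measure $\lambda_n(dy)=(1-\cos2\pi y)\,T_n\omega(dy)$ has mass $a_n=\mathrm{Re}\,\psi(n)$. Its $k$th Fourier coefficient is
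$$\tfrac12\big[\psi((k+1)n)+\psi((k-1)n)\big]-\psi(kn).$$
For $k=1$ this equals $-(1/2+o(1))\psi(n)$, so $0<|\psi(n)|\le(2+o(1))a_n$. For $k\ge2$ it is then $o(a_n)$. Every weak limit of $\lambda_n/a_n$ on the circle therefore has a density $1-\mathrm{Re}(z\,e(y))$ with $\mathrm{Re}\,z=1$. Nonnegativity forces $z=1$. Hence $T_n\omega/a_n\to\ell$.

(b) Scale $\omega$ to have mass 1. It has no atoms. If it is a Rajchman measure, then $T_n\omega\to\ell$ by Weyl's criterion.

For the converse we use a variant of Helson's translation lemma (see Rudin 1962, Section 3.5). If $T_n\omega/a_n\to\ell$, every weak limit of $T_n\omega$ on the circle has the form $c\ell+(1-c)\delta_0$. Consider such a limit along a sequence $n_j$. Split $\omega=\omega_a+\omega_s$ into its absolutely continuous and singular parts, and take their images on the two-dimensional torus under $x\mapsto(x,n_jx)$. The first converges to $\omega_a\times\ell$ by the Riemann–Lebesgue lemma. Along a subsequence, the second converges to a measure $\Pi$ with first marginal $\omega_s$.

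The measure $\lambda(B)=\Pi(B\times\{0\})$ has mass $1-c$ and satisfies $\lambda\le\omega_s$. The limit of $T_{n_j+1}\omega$ is the image of $\omega_a\times\ell+\Pi$ under addition, so it dominates $\lambda$. Thus $\lambda\le\ell+\delta_0$. As $\lambda$ is singular and has no atoms, $\lambda=0$ and $c=1$. So $T_n\omega\to\ell$ weakly on the circle, and integrating $e(y)$ gives the result.

(c) By (3), it suffices to show that $\int e(knx)P_n(dx)\to0$ for each $k\ne0$. Any fixed part of $\omega$ with finite mass contributes $O(1/V(n))$. If $f$ is concave on $(0,\delta)$, then $\omega$ has a nonincreasing density $w$ there. The second mean value theorem gives
$$\int_{1/n}^\delta e(knx)w(x)\,dx=O\big(w(1/n)/n\big)=O\big(V(2n)-V(n)\big)=o(V(n)).$$
The other endpoint is handled in the same way. $\square$

**Example 1** Let $\Phi$ be the standard normal distribution function. The exponential, normal, and lognormal quantile functions have $V(t)\sim\ln t$, $V(t)\sim2\sqrt{2\ln t}$, and $V(t)\sim\exp(\Phi^{-1}(1-1/t))$, respectively. These are slowly varying, and Proposition 3(c) applies. So (10) holds along all integers. For $f=\Phi^{-1}$, the variance is asymptotic to $2\ln n/(3n^2)$. L'Ecuyer and Tuffin (2009, Example 7) observed that the error for an unbounded integrand inherits an unbounded tail and so is not uniform. This is true for each $n$, but for these three distributions the tail disappears in the limit. $\square$

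**Example 2** For the Pareto integrand $f(u)=(1-u)^{-\gamma}$, the limit is $\zeta(\gamma,1-U)$, in agreement with Navot (1961). When $\gamma<1/2$, independent sampling obeys the usual CLT, while the lattice limit keeps a power tail. For $\gamma=1$ and $c=1/2$, case (ii) gives $W=-(\pi/2)\cot\pi U$. The Cauchy law is therefore a limit for both methods. $\square$

**Example 3** The middle-thirds Cantor distribution has $f=(2/3)K_{2,1/3}$. By (6), for every $n$,
$$g_n(U)=(2/3)^{v_2(n)}\,\frac{f(U)-1/2}{n}.$$
If we instead integrate the Cantor staircase, which is continuous, we are in case (i). The limit is then uniform for almost all $n$. There is no limit along all integers, because the Cantor measure has the same nonzero Fourier coefficient at every power of 3. $\square$

**Example 4** For the geometric distribution, take $f(u)=\lfloor-\log_2(1-u)\rfloor$. Here $V(t)\sim\log_2t$, so the limit is uniform for almost all integers and for almost all primes. But $df$ has unit atoms at the points $1-2^{-j}$, $j\ge1$, so it is fixed by $T_2$. When $n$ is a power of 2, we get $ng_n(U)=f(U)-\mu$, which is a centered geometric variable. $\square$

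## 5 LIMITING DISTRIBUTIONS FOR CONTINUOUS INTEGRANDS

We now drop monotonicity. For sums along the orbits of an aperiodic ergodic transformation, Burton and Denker (1987) constructed functions that obey a CLT, and Thouvenot and Weiss (2012) obtained arbitrary limit laws. The next proposition is an analogue for lattice rules, where the whole point set changes with $n$.

**Proposition 4** *For every distribution $G$ on $\mathbb R$, there are a continuous function $f$ on $[0,1]$ with $f(0)=f(1)$, and constants $\sigma_n>0$, such that $g_n(U)/\sigma_n\Rightarrow G$ along all integers. If $G$ has mean 0 and variance 1, then $f$ can be chosen so that $\sigma_n^2\sim\mathrm{Var}[g_n(U)]$.*

*Proof.* Let $\delta_j=1/\ln(j+2)$. Choose continuous functions $\xi_j$ on $[0,1]$, with integral zero and $\xi_j(0)=\xi_j(1)=0$, that converge in measure to the quantile function of $G$. This is possible because the integral can be corrected on an arbitrarily short interval. If $G$ has mean 0 and variance 1, choose them to converge in $L^2$. By starting with zero functions and repeating terms, we may assume that $|\xi_j|\le\delta_j^{-1/2}$.

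We will choose integers $M_1=1,M_2,\dots$ such that $(j+1)M_j$ divides $M_{j+1}$. Define the periodic sets
$$D_j=\{x:\{M_jx\}<1/(j+1)\},\qquad C_j=\mathbb R\setminus(D_1\cup\dots\cup D_{j-1}).$$
The sets $D_1,\dots,D_{j-1}$ are unions of cells $[k/M_j,(k+1)/M_j)$, so their indicators at $U$ are jointly independent of $\{M_jU\}$. In particular, the events $U\in D_j$ are independent, and $\mathbb P[U\in C_j]=1/j$.

Let $y_j(x)=\delta_j\xi_j((j+1)\{M_jx\})$ on $D_j$, and $y_j=0$ elsewhere. Put
$$f_j=\sum_{i<j}1_{C_i}y_i,\qquad f=\sum_{i\ge1}1_{C_i}y_i .$$
Each term is continuous and periodic, has integral zero, and is bounded by $\delta_i^{1/2}$. The terms are nonzero on disjoint sets, so the series converges uniformly. Thus $f$ is continuous and periodic, with $\mu=0$.

Write $R_nh(x)=n^{-1}\sum_{i=0}^{n-1}h(x+i/n)$. Then $R_nf(U)$ has the same distribution as $g_n(U)$. Let $N_1=1$. For $j\ge2$, both $f_j$ and $C_j$ depend only on $M_1,\dots,M_{j-1}$, and the Riemann sums of $f_j$ and $1_{C_j}$ converge uniformly in the shift. We can therefore choose $N_j>N_{j-1}$ so that
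$$|R_nf_j|\le j^{-2}\quad\text{and}\quad|R_n1_{C_j}-1/j|\le j^{-2}\qquad\text{for all }n\ge N_j .\tag{11}$$
We then set $M_j=jM_{j-1}N_j!$, which completes the construction.

Let $I_j(x)$ be the first $i\ge j$ with $x\in D_i$. Put $Y_j(x)=y_{I_j(x)}(x)$, with $Y_j(x)=0$ if there is no such $i$. We have $\mathbb P[I_j(U)\ge i]=j/i$ for $i\ge j$. Given $I_j(U)=i$, the variable $Y_j(U)$ is distributed as $\delta_i\xi_i(U')$, with $U'$ uniform. Since $I_j(U)/j$ is tight, $\delta_{I_j(U)}/\delta_j\to1$ in probability, and this ratio is at most 1. Therefore $Y_j(U)/\delta_j\Rightarrow G$, and in the $L^2$ case its second moment tends to 1.

Now let $N_j\le n<N_{j+1}$. We can write
$$f=f_j+1_{C_j}Y_{j+1}+r_j,\qquad|r_j|\le2\cdot1_{C_j\cap D_j}.$$
The function $Y_{j+1}$ has period $1/M_{j+1}$, and $n$ divides $M_{j+1}$. So $R_n(1_{C_j}Y_{j+1})=Y_{j+1}R_n1_{C_j}$. The function $R_nr_j$ has $L^1$ norm at most $2/j^2$, and by (11) it is bounded by $4/j$. Its $L^2$ norm is thus $O(j^{-3/2})$. Using (11) again,
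$$\|R_nf-Y_{j+1}/j\|_{L^2}=O(j^{-3/2})=o(\delta_{j+1}/j).$$
Both assertions follow with $\sigma_n=\delta_{j+1}/j$. $\square$

The constants $\sigma_n$ in this construction decrease extremely slowly. The proposition shows that continuity and periodicity alone place no restriction on the limit.

## 6 ADDITIVE MULTI-DIMENSIONAL INTEGRANDS

Fix $s\ge1$ and let $f(\mathbf u)=\sum_{j=1}^sf_j(u_j)$, where each $f_j$ is now nondecreasing, right-continuous, and not constant. For each $n$, take a lattice rule with $n$ points whose one-dimensional projections each have $n$ distinct points, and shift it by a uniform vector $\mathbf U$. The sum of the $n$ function values is then distributed as $\sum_jS_{n,j}(U_j)$, with independent uniforms $U_j$. The subscript $j$ indicates an object associated with $f_j$.

For linear $f$, L'Ecuyer and Tuffin (2009) showed that the distribution function of the error is a spline of degree $s$. The same splines arise as limits for many unbounded integrands.

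**Proposition 5** *Let $f$ and the lattice rules be as above.*

*(a) Suppose that $E$ contains both $n$ and $2n$ for infinitely many $n$, as do the powers of 2 and all sets of integers of density one. Then no centering and scaling of the estimator gives a nondegenerate normal limit along $E$.*

*(b) Suppose that each $f_j$ is in case (i) of Proposition 1 and that $V_j(t)/V_1(t)\to c_j\in(0,\infty)$. Then*
$$\frac{n\,g_n(\mathbf U)}{V_1(n)}\Rightarrow\sum_{j=1}^sc_j(U_j-1/2)$$
*for almost all integers and for almost all primes. This holds along all integers if each $f_j$ satisfies the condition in Proposition 3(b) or 3(c).*

*Proof.* Part (b) follows from (10) and independence.

For (a), suppose that $(\sum_jS_{n,j}(U_j)-b_n)/a_n$ has a nondegenerate normal limit along $E$. By symmetrization, each summand is tight once it is centered at its median and divided by $a_n$. Take a subsequence, with $n$ and $2n$ in $E$, along which all the summands converge. Cramér's theorem states that independent summands of a normal variable are normal (Feller 1971). With Lemma 1, it gives $T_n\omega_j/a_n\to\kappa_j\,d\Phi^{-1}$, where the $\kappa_j\ge0$ are not all zero.

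Applying $T_2$, we get $T_{2n}\omega_j/a_n\to\kappa_j\,dZ$, where
$$Z(u)=\Phi^{-1}(u/2)+\Phi^{-1}((1+u)/2).$$
The rule with $2n$ points thus has the nondegenerate limit $\sum_j\kappa_jZ(U_j)$. This limit is normal by convergence of types, so $Z(U)$ is normal by Cramér's theorem. Since $Z$ is increasing, $Z=a+b\Phi^{-1}$ for some constants $a$ and $b$. Letting $u\to0$ gives $b=1$. But $Z'(1/2)=(\Phi^{-1})'(1/4)>(\Phi^{-1})'(1/2)$, a contradiction. $\square$

**Example 5** Let $f(u_1,u_2)=\Phi^{-1}(u_1)+\Phi^{-1}(u_2)$. The Monte Carlo error is exactly normal for every $n$. For the lattice rule, $ng_n(\mathbf U)/\sqrt{8\ln n}$ converges along all integers to the triangular distribution on $[-1,1]$. $\square$

## 7 CONCLUSION

For monotone integrands in one dimension, we have found all nondegenerate limiting error distributions and their domains of attraction, along all integers, almost all integers, and almost all primes. The uniform limit extends well beyond smooth bounded functions, and the normal limit does not occur. For continuous integrands, every limit is possible.

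We have not classified the limits along sparse sets such as the powers of 2, where Example 4 shows that other laws appear. If $df$ is any probability measure without atoms that is invariant under multiplication by 2 and by 3 modulo 1, then $ng_n(U)=f(U)-\mu$ for all $n=2^i3^j$. A classification along these values of $n$ thus includes Furstenberg's problem of describing such measures. Non-additive integrands in several dimensions would require other methods, because the distribution of the error no longer determines the error as a function of the shift.
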